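# A Codimension Law for the Multiplicative Noise Threshold of the $(\mu/\mu_w,\lambda)$-ES with Small Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of evolution strategies (ES) under multiplicative noise has been built around the sphere function. We determine how much noise the $(\mu/\mu_w,\lambda)$-ES with small relative step-sizes tolerates on a class of objectives that includes multimodal functions. The weights and the noise distribution enter through one explicit number $\beta$. Let $f\ge 0$ on $\mathbb R^d$ have a Lipschitz gradient and grow quadratically away from its zero set, and let this set have codimension $k>2$ uniformly at all scales ($k=d$ for finitely many minimizers). Under a mild condition on the noise density, the ES almost surely converges linearly to the set of global minimizers if $2\beta>k-2$, and almost surely diverges linearly if $2\beta<k-2$. For $k\le2$, it converges whenever $\beta>0$. For given $k$, the threshold is thus independent of dimension, conditioning and local minima, although the admissible step-sizes and the rates may depend on them. The result holds for a step-size proportional to the distance to the minimizers and for a success rule that uses only noisy comparisons. It extends to other growth exponents and has a local version at regular solutions of $k$ nonlinear equations.

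**Keywords:** Evolution Strategy · Multiplicative Noise · Linear Convergence · Global Optimization.

## 1 Introduction

When an objective function is measured or simulated, the error is often proportional to the value. This is modeled by multiplicative noise: an evaluation at $x\in\mathbb R^d$ returns $f(x)\eta$, where $f\geq0$, $\min f=0$, and $\eta$ is drawn anew each time. With a standard normal $\xi$ and a noise strength $s>0$, two common choices are the log-normal model and its first-order approximation,

$$\eta=\exp(s\xi)\qquad\text{and}\qquad \eta=1+s\xi. \tag{1}$$

Since the noise vanishes at the optimum, linear convergence remains possible. The basic question about an algorithm is then how much noise it can bear.

For evolution strategies (ES), this question has mainly been studied on spherical functions. Arnold and Beyer [4] computed progress rates in the limit of infinite dimension. Jebalia, Auger and Hansen [12] proved convergence and divergence results for the scale-invariant $(1+1)$-ES, and Cauwet [6] treated noise that decays slightly faster than multiplicative noise. Jungeilges, Chotard and Auger [13] compared the models (1) for the $(\mu/\mu_w,\lambda)$-ES with a step-size proportional to the distance to the optimum. They showed that the models rank differently as $s\to\infty$, yet have the same normalized convergence rate when $s=\sigma_\varepsilon/d$ and $d\to\infty$. They ask whether convergence survives every finite noise strength, and what can be proved for implementable step-size rules. Without noise, linear convergence is known on wider classes of unimodal functions [2,16], and locally near nondegenerate local minima of multimodal ones [8].

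This paper identifies the features of $f$ that decide the noise tolerance when steps are small. Let $\delta(x)$ be the distance from $x$ to the zero set $Z$ of $f$. Suppose that $f$ lies within constant factors of $\delta^\gamma$ and satisfies matching derivative bounds, and that $Z$ has codimension $k>2$ at all scales. For a number $\beta$ that depends only on the weights and the noise, we prove that

$$\gamma\beta>k-2\ \Rightarrow\ \text{linear convergence to }Z,\qquad \gamma\beta<k-2\ \Rightarrow\ \text{linear divergence}.$$

Both statements hold almost surely, from every starting point outside $Z$, for sufficiently small relative step-sizes. In particular, the sphere, every ellipsoid and the Rastrigin function have the same threshold, and a convex quadratic of rank $k$ has that of the $k$-dimensional sphere.

The proof compares one iteration with the operator $L=\Delta-\beta\nabla\ln f\cdot\nabla$. The diffusion generated by $fL$ has been studied in other contexts, and its critical value is known at nondegenerate minima. Wojtowytsch [18] used it to model stochastic gradient descent, and observed that its invariant density is integrable near a nondegenerate manifold of minimizers when $2\beta<k-2$; see [17] for related global convergence results in discrete time. For Morse functions on a compact $d$-dimensional manifold, Benaïm and Miclo [5] proved that it converges to a global minimizer if $2\beta>d-2$ and is ergodic if $2\beta<d-2$. We show that this threshold governs a rank-based algorithm over an infinite time horizon, and that it requires neither a Hessian at the minimizers nor a smooth set $Z$. The main tool is a potential function in the spirit of Ancona's strong barriers [3].

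Section 2 describes the algorithm and the assumptions. Section 3 analyzes selection for small step-sizes. Section 4 constructs the potential function and proves the two main theorems. Section 5 gives the thresholds for the models (1) and a local version of the result.

## 2 The $(\mu/\mu_w,\lambda)$-Evolution Strategy on General Functions with Multiplicative Noise

Let $d,\lambda\ge2$ and $w\in\mathbb R^\lambda\setminus\{0\}$. The $(\mu/\mu_w,\lambda)$-ES has $w_i=0$ for $i>\mu$, but we allow arbitrary real weights. Given $X_t$ and a step-size $\sigma_t>0$, the algorithm draws independent $U^1,\dots,U^\lambda\sim\mathcal N(0,I_d)$ and observes $f(X_t+\sigma_tU^i)\eta^i$, with independent copies $\eta^i$ of $\eta$. Let $\mathrm{rk}(i)$ be the rank of the $i$th observation in increasing order. The update is

$$X_{t+1}=X_t+\sigma_tS,\qquad S=\sum_{i=1}^\lambda w_{\mathrm{rk}(i)}U^i. \tag{2}$$

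**Noise.** We assume throughout:

**(N)** $\eta$ has a density $p$ with $\int|t|\,p(t)^2\,dt<\infty$.

This includes both models (1), as well as uniform and Cauchy noise. With $F$ the distribution function of $\eta$, define

$$\Pi(b)=\sum_{i=1}^\lambda w_i\binom{\lambda-1}{i-1}b^{i-1}(1-b)^{\lambda-i},\qquad
\beta=-\frac{2\lambda}{\|w\|^2}\int\Pi'(F(t))\,t\,p(t)^2\,dt. \tag{3}$$

**Objective functions.** Let $Z\subset\mathbb R^d$ be closed and nonempty, $\Omega=\mathbb R^d\setminus Z$ and $\delta=\operatorname{dist}(\cdot,Z)$. Fix $K\ge1$ and write $B(x,R)$ for closed balls. For $0<k\le d$, the following notions express "codimension at least $k$" and "codimension at most $k$".

- $Z$ is *$k$-thin* if $\operatorname{vol}\{y\in B(x,R):\delta(y)\le r\}\le Kr^kR^{d-k}$ for all $x\in\mathbb R^d$ and $0<r\le R$.
- $Z$ is *$k$-thick* if, for all $z\in Z$ and $R>0$, some probability measure $\nu$ on $Z\cap B(z,R)$ satisfies $\nu(B(y,r))\le K(r/R)^{d-k}$ for all $y$ and $r>0$.

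We say that $Z$ has *codimension $k$* if both hold. For suitable $K$, finite sets have codimension $d$. Affine subspaces of dimension $d-k$ have codimension $k$, and so do their images under bi-Lipschitz homeomorphisms of $\mathbb R^d$. Every $Z$ is $d$-thick, since $\nu$ may be a point mass. We assume throughout:

**(F)** $Z$ is $(1/K)$-thin, and $K^{-1}\delta^\gamma\le f\le K\delta^\gamma$ for some $\gamma>0$. On $\Omega$, the gradient of $\ln f$ is locally Lipschitz, with $\|\nabla\ln f\|\le K/\delta$ and $\|\nabla^2\ln f\|\le K/\delta^2$ almost everywhere.

The conditions on $f$ hold with $\gamma=2$ whenever $f$ vanishes on $Z$, has a Lipschitz gradient, and is bounded below by a positive multiple of $\delta^2$. The number of local minima is unrestricted. An example is the Rastrigin function $\sum_i(x_i^2+10-10\cos2\pi x_i)$.

We distinguish two regimes:

**(C)** $Z$ is $k$-thick and $\gamma\beta>\max(k-2,0)$.

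**(D)** $Z$ is $k$-thin, $k>2$ and $\gamma\beta<k-2$.

**Conventions.** Positive constants $c,C$ may depend on $d,k,K,\gamma$, the noise distribution and the fixed parameters of the algorithm. They do not depend on the step-size, or on $f$ in any other way. We write $u\asymp v$ for $cv\le u\le Cv$. The assumptions are preserved when $f$ is replaced by $r^{-\gamma}f(r\,\cdot)$, and the algorithm commutes with this rescaling. It therefore suffices to prove pointwise estimates at points with $\delta(x)=1$.

At such a point we write $\theta$ for the step-size, $X'=x+\theta S$ and $\delta'=\delta(X')$. With $U=(U^1,\dots,U^\lambda)$,

$$|\delta'-1|\le\theta\|S\|\le\theta\|w\|\|U\|. \tag{4}$$

**Lemma 1.** *Let $a_0=1/(4K)$, $\delta(x)=1$ and $N\sim\mathcal N(0,I_d)$. For all $\theta,r>0$:*

*(a) $\mathbb P(\delta(x+\theta N)\le r)$ and $\mathbb P(\delta'\le r)$ are at most $C(r/\theta)^{1/K}$;*

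*(b) $\mathbb E(\delta'^{-2a_0})\le C$;*

*(c) for every $M>0$, $\mathbb P(\delta'\ge M\theta)\ge c_M>0$.*

*Proof.* On $B(x,j\theta)\setminus B(x,(j-1)\theta)$, the density of $x+\theta N$ is at most $C\theta^{-d}e^{-(j-1)^2/2}$. Summing the thinness bound over $j$ gives the first claim of (a). The second follows by a union bound, because $S$ is one of $\lambda!$ vectors, each distributed as $\|w\|N$.

By (a), $\mathbb E(\delta'^{-3a_0})\le C\theta^{-3a_0}$, and by (4), $\mathbb P(\delta'<1/2)\le C\min(1,\theta)^3$. Hölder's inequality gives $\mathbb E(\delta'^{-2a_0})\le2+C\theta^{-2a_0}\min(1,\theta)\le C$.

For (c), let $A$ be the set of values of $U$ for which all $\lambda!$ rankings lead to $\delta'\ge M\theta$. The same union bound gives $\mathbb P(TU\in A)\ge1/2$ for a large constant $T=T(M)$. The law of $TU$ is absolutely continuous with respect to that of $U$, so $\mathbb P(U\in A)\ge c_M$. □

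In particular, a run started in $\Omega$ almost surely evaluates $f$ only in $\Omega$ and has no ties.

## 3 What Selection Does: Step-Size to Zero

For a small step-size, the ranking is almost entirely decided by the noise. The remaining signal moves the mean by an amount of order $\theta^2$, which is also the order of the variance of the step. The number $\beta$ measures the balance between the two.

**Proposition 1.** *Let $\delta(x)=1$ and $|\alpha|\le a_0$. Let $V$ be measurable with $0\le V\le A\delta^\alpha$ on $\Omega$ and $\|V\|_{C^{2,1/2}(B(x,1/4))}\le A$. Then, as $\theta\to0$,*

$$\mathbb E\,V(X')=V(x)+\tfrac12\|w\|^2\theta^2\,LV(x)+o(\theta^2),\qquad L=\Delta-\beta\,\nabla\ln f\cdot\nabla .$$

*For given $A$, the remainder is uniform in $f$, $x$ and $V$.*

*Proof.* Put $h_i=\ln f(x+\theta U^i)-\ln f(x)$. The ranks are those of the numbers $e^{h_i}\eta^i$. For independent Bernoulli variables $J_j$ with means $b_j$, let $\Psi(b_2,\dots,b_\lambda)=\mathbb E\,w_{1+J_2+\dots+J_\lambda}$. This is a symmetric polynomial with $\Psi(b,\dots,b)=\Pi(b)$, so its partial derivatives on the diagonal equal $\Pi'(b)/(\lambda-1)$. Conditioning on $\eta^1$ gives

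$$\mathbb E(w_{\mathrm{rk}(1)}\mid U)=\bar w(h):=\mathbb E_\eta\,\Psi\big(F(e^{h_1-h_2}\eta),\dots,F(e^{h_1-h_\lambda}\eta)\big).$$

Let $\ell(t)=tp(t)$. Assumption (N) says that $\ell\in L^2(dt/|t|)$. Dilations act continuously on this space, so the Cauchy–Schwarz inequality yields

$$\mathbb E|\ell(e^v\eta)-\ell(\eta)|=\int|\ell(e^vt)-\ell(t)|\,|\ell(t)|\,\frac{dt}{|t|}\longrightarrow0\qquad(v\to0).$$

Hence $D_u:=F(e^u\eta)-F(\eta)=\int_0^u\ell(e^v\eta)\,dv$ equals $u\ell(\eta)+o(u)$ in $L^1$. Also $|D_u|\le C|u|^{1/2}$ by Cauchy–Schwarz, so $\mathbb E D_u^2=o(u)$. A Taylor expansion of $\Psi$ and (3) now give

$$\bar w(h)=\bar w(0)-\frac{\beta\|w\|^2}{2\lambda(\lambda-1)}\sum_{j=2}^\lambda(h_1-h_j)+o(\|h\|).$$

The complement of the event $E=\{\|U\|\le\theta^{-1/2}\}$ has probability smaller than every power of $\theta$. On $E$ we have $\|h\|=O(\theta^{1/2})$ and $h_i=\theta\,\nabla\ln f(x)\cdot U^i+O(\theta^2\|U\|^2)$. By exchangeability,

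$$\mathbb ES=\lambda\,\mathbb E(\bar w(h)U^1)=-\tfrac12\beta\|w\|^2\theta\,\nabla\ln f(x)+o(\theta).$$

With probability tending uniformly to one, the ranking agrees with that of the $\eta^i$ alone, which is independent of $U$. Since $\|S\|\le\|w\|\|U\|$, it follows that $\mathbb E(SS^\top)=\|w\|^2I_d+o(1)$.

On $E$, expand $V(x+\theta S)$ to second order, with remainder $O(\theta^{5/2}\|U\|^{5/2})$. The contributions from outside $E$ are $o(\theta^2)$ by Cauchy–Schwarz, (4) and Lemma 1(b). Inserting the two moments of $S$ proves the claim. □

## 4 Linear Convergence and Divergence

On the sphere, Proposition 1 can be applied to a power of $\delta$. On a multimodal function this fails, because selection pushes away from $Z$ in parts of the search space. We therefore construct a function that is comparable to a power of $\delta$ and has negative drift everywhere.

### 4.1 A Potential Function for All Landscapes

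Put $m=\gamma\beta$ and

$$\omega=f^{-\beta}\asymp\delta^{-m},\qquad d\pi=\omega\delta^{-2}dx,\qquad\mathcal E(u,v)=\int\nabla u\cdot\nabla v\;\omega\,dx,\qquad B_x=B(x,\delta(x)/2).$$

Then $Lu=\omega^{-1}\operatorname{div}(\omega\nabla u)$. Integral estimates for $L$ thus depend on $f$ only up to constant factors, which is the reason why local minima do not affect the threshold.

We start with a Hardy inequality. Such inequalities are known for thick and thin sets, see [9,14] and the references there. We include a short proof of the version we need.

**Lemma 2.** *Under (C) or (D), every Lipschitz function $v$ with compact support in $\Omega$ satisfies*

$$\int v^2\,d\pi\le C\,\mathcal E(v,v). \tag{5}$$

*Under (C), fix $l$ with $\max(k-2,0)<l\le m$. If $\delta(x)=1$, and $v$ is Lipschitz on $B(x,2)$ and vanishes on $Z$, then*

$$\int_{B_x}v^2\,dy\le C\int_{B(x,2)}\|\nabla v\|^2\delta^{-l}\,dy. \tag{6}$$

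*Proof. Case (C).* Thickness provides a probability measure $\nu$ on $Z\cap B(x,2)$ with $\nu(B(y,r))\le Kr^{d-k}$. Integrating $\nabla v$ along segments from $z\in Z$ to points of $B_x$ (see [7, Lemma 7.16]), and averaging over $z$, gives

$$\int_{B_x}|v|\le C\int_{B(x,2)}\|\nabla v\|\,I,\qquad I(y)=\int\|y-z\|^{1-d}\,d\nu(z).$$

Let $b=(l+2-k)/2>0$. Since $\delta(y)\le\|y-z\|$, Cauchy–Schwarz gives

$$I(y)^2\delta(y)^l\le\int\|y-z\|^{b-(d-k)}d\nu(z)\int\|y-z\|^{b-d}d\nu(z).$$

On $B(x,2)$, the first factor is bounded and the second has bounded integral. Hence $(\int_{B_x}|v|)^2$ is bounded by the right-hand side of (6). The Poincaré inequality on $B_x$ then gives (6).

Now take $l<m$. For general $x\in\Omega$, rescaling (6) gives

$$\delta(x)^{-d-m-2}\int_{B_x}v^2\le C\,\delta(x)^{l-m-d}\int_{B(x,2\delta(x))}\|\nabla v\|^2\delta^{-l}.$$

Integrate over $x$. The left-hand side becomes at least $c\int v^2\delta^{-m-2}$. On the right, $y\in B(x,2\delta(x))$ implies $5\delta(x)\ge\delta(y)+\|x-y\|$, so the integral of $\delta(x)^{l-m-d}$ over these $x$ is at most $C\delta(y)^{l-m}$. This proves (5).

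*Case (D).* Summing the thinness bound over dyadic levels of $\delta$ gives

$$\int_{B(x,R)}\delta^{-q}\,dy\le C_qR^{d-q}\qquad(q<k,\ R\ge\delta(x)/2). \tag{7}$$

Choose $\max(m,0)<b<k-2$ and let $W(x)=\int\|x-y\|^{2-d}\delta(y)^{-b-2}dy$. Splitting the integral into $B_x$ and dyadic annuli, (7) shows that $W\asymp\delta^{-b}$ and $\|\nabla W\|\le C\delta^{-b-1}$. Moreover, $-\Delta W=c\,\delta^{-b-2}$ on $\Omega$.

Since $m/b<1$, the field $Y=-W^{m/b-1}\nabla W$ satisfies $\operatorname{div}Y\ge c\delta^{-m-2}$ and $\|Y\|\le C\delta^{-m-1}$. Now (5) follows from $\int v^2\operatorname{div}Y=-2\int v\,Y\cdot\nabla v$ and Cauchy–Schwarz. □

In the rest of the paper, $a\in(0,a_0/2]$ is a small exponent on which constants may depend. We set **$\alpha=a$ under (C)** and **$\alpha=-a$ under (D)**.

**Proposition 2.** *Assume (C) or (D). For every sufficiently small $a$, there is $V\in C^2(\Omega)$ with*

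$$V\asymp\delta^\alpha,\qquad LV=-\delta^{\alpha-2}.$$

*After rescaling to $\delta(x)=1$, it satisfies $\|V\|_{C^{2,1/2}(B(x,1/4))}\le C$.*

*Proof. Step 1: Dirichlet problems.* Let $O$ be a smooth bounded open set with closure in $\Omega$. No constant below depends on $O$. For $\varphi\ge0$ locally bounded on $\Omega$, let $u=G\varphi$ solve $-Lu=\varphi\delta^{-2}$ in $O$, with $u=0$ outside $O$. Then $u$ is nonnegative and Lipschitz [7, Theorem 9.15], and

$$\mathcal E(u,v)=\int\varphi v\,d\pi\qquad\text{for all }v\in H^1_0(O).$$

In particular, $G$ is symmetric with respect to $\pi$. Testing with $v\min(u/t,1)$ for $v\geq 0$, and letting $t\downarrow0$, shows that $u$ is a weak subsolution of the same equation on all of $\Omega$.

On each ball $B_y$, the weight $\omega$ is constant up to a bounded factor. Two classical estimates therefore hold with uniform constants. The first is local boundedness of subsolutions [10, Theorem 4.1]:

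$$u(y)\le\frac{C}{\pi(B_y)}\int_{B_y}u\,d\pi+C\sup_{B_y}\varphi. \tag{8}$$

The second is the weak Harnack inequality [7, Theorem 8.18]: a continuous nonnegative weak supersolution of $L$ on $B_y$ has value at $y$ at least $c$ times its average over $B(y,\delta(y)/4)$.

We also need two consequences of (5). Testing with $u^{q-1}$, and applying (5) to $u^{q/2}$, gives

$$\|G\varphi\|_{L^q(\pi)}\le C_q\|\varphi\|_{L^q(\pi)}\qquad(2\le q<\infty). \tag{9}$$

For locally Lipschitz $\zeta$, the identity $\mathcal E(\zeta u,\zeta u)=\mathcal E(u,\zeta^2u)+\int u^2\|\nabla\zeta\|^2\omega$ gives

$$\int\zeta^2u^2\,d\pi\le C\int\varphi\,\zeta^2u\,d\pi+C\int u^2\|\nabla\zeta\|^2\omega\,dy. \tag{10}$$

Steps 2 and 3 prove that $u:=G(\delta^\alpha)\le C\delta^\alpha$.

*Step 2: case (C).* Let $M=\max u/\delta^a$ be attained at $x$, and rescale so that $\delta(x)=1$. Put $u_1=G(\delta^a1_{B(x,4)})$. For $q=(m+2)/a$, the source of $u_1$ has $L^q(\pi)$-norm at most $C$. Hence $u_1(x)\le C$ by (8) and (9).

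The function $h=(u-u_1)/(6^aM)$ is of the form $G\varphi$ with $\varphi=0$ on $B(x,4)$. On this ball, $0\le h\le(5/6)^a<1$. We claim that $h(x)\le1-c_0$, with $c_0>0$ independent of $a$.

Let $\chi(y)=(4-\|y-x\|)_+$ and $\zeta=\chi^{1+m/2}$. Applied to $h$, inequality (10) gives

$$\int h^2(\chi/\delta)^{m+2}\,dy\le C\int h^2(\chi/\delta)^m\,dy.$$

Both integrals are finite, since $h$ vanishes near $Z$. By Hölder's inequality, the right-hand side is at most $C$ times the left-hand side to the power $m/(m+2)$. Both are therefore bounded by a constant, and so is $\int h^2\|\nabla\zeta\|^2\omega$.

We now use Moser's logarithmic argument. Put $v=-\ln(1-h)$ on $B(x,4)$. Testing the equation for $h$ with $\zeta^2h/(1-h)$ gives

$$\int\zeta^2\|\nabla v\|^2\omega=-2\int\zeta h\,\nabla v\cdot\nabla\zeta\;\omega,\qquad\text{hence}\qquad\int\zeta^2\|\nabla v\|^2\omega\le4\int h^2\|\nabla\zeta\|^2\omega\le C.$$

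By (6) with $l=m$, $\int_{B_x}v^2\le C$. By Jensen's inequality, the average of $1-h=e^{-v}$ over $B(x,1/4)$ is at least $c$. Since $1-h$ is a supersolution on $B_x$, the weak Harnack inequality proves the claim.

Consequently $M=u(x)\le C+(1-c_0)6^aM$. This bounds $M$ as soon as $(1-c_0)6^a<1$.

*Step 3: case (D).* Take $2a<k-2-m$ and put $n=d-2-m$, so that $\pi(B_y)\asymp\delta(y)^n$. Let $g_x=G1_{B_x}$. By the maximum principle, $g_x$ attains its maximum in $B_x$. Then (8) and (9) with $q=2$ give $g_x\le C$, for every $x\in\Omega$.

If $B_x$ and $B_y$ are disjoint, (8) and the symmetry of $G$ give

$$g_x(y)\le\frac C{\pi(B_y)}\int_{B_y}g_x\,d\pi=\frac C{\pi(B_y)}\int_{B_x}g_y\,d\pi\le C\left(\frac{\delta(x)}{\delta(y)}\right)^n. \tag{11}$$

If the balls meet, then $\delta(x)\asymp\delta(y)$, so the final bound holds in this case too.

Now let $\delta(x)=1$, $\varrho(y)=1+\|y-x\|\ge\delta(y)$ and $\zeta=\varrho^{(n-a)/2}$. By (10),

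$$\int\zeta^2g_x^2\,d\pi\le C+C\int\zeta^2g_x^2\,(\delta/\varrho)^2\,d\pi.$$

The region where $C(\delta/\varrho)^2\le1/2$ is absorbed by the left-hand side. Elsewhere $\delta\asymp\varrho$, and (11) gives $\zeta^2g_x^2\,d\pi\le C\varrho^{-d-a}dy$. Thus $\int\zeta^2g_x^2\,d\pi\le C$. By symmetry and Cauchy–Schwarz,

$$\int_{B_x}u\,d\pi=\int g_x\delta^{-a}\,d\pi\le C\left(\int\varrho^{a-n}\delta^{-2a-m-2}\,dy\right)^{1/2}.$$

By (7), the shell $2^j\le\varrho<2^{j+1}$ contributes at most $C2^{-ja}$ to the last integral. The integral is therefore bounded, and (8) gives $u(x)\le C$.

*Step 4: the limit.* Let $O$ increase to $\Omega$. The functions $G(\delta^\alpha)$ increase to some $V\le C\delta^\alpha$. The coefficients of $L$ and the function $\delta^{\alpha-2}$ are locally Lipschitz, with scale-invariant bounds. The interior Schauder estimates [7, Chapter 6] therefore give $LV=-\delta^{\alpha-2}$ and the $C^{2,1/2}$ bound.

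Finally, let $\delta(x)=1$. For small $c$, the function $V(y)-c(1/4-\|y-x\|^2)$ is a supersolution on $B_x$ and is nonnegative on its boundary. Hence $V(x)\ge c/4$. □

### 4.2 Step-Size Proportional to the Distance to the Minimizers

**Theorem 1.** *Assume (N), (F), and either (C) or (D). There are $a,c,\theta_0>0$ with the following property. Let $X_0\notin Z$, and let $\sigma_t$ be any function of the past such that $\theta_t:=\sigma_t/\delta(X_t)\le\theta_0$ for all $t$. Then, almost surely,*

$$\sup_t\ \delta(X_t)^\alpha\exp\Big(c\sum_{j<t}\theta_j^2\Big)<\infty.$$

*In particular, for $\sigma_t=\theta\,\delta(X_t)$ with $0<\theta\le\theta_0$, almost surely*

$$\limsup_{t\to\infty}\frac{\ln\delta(X_t)}t\le-\frac ca\theta^2\ \text{ under (C)},\qquad\liminf_{t\to\infty}\frac{\ln\delta(X_t)}t\ge\frac ca\theta^2\ \text{ under (D)}.$$

*Proof.* By Propositions 1 and 2, there are $c_1,\theta_0>0$ such that, at $\delta(x)=1$,

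$$\mathbb E\,V(X')\le V(x)-c_1\theta^2\le e^{-c\theta^2}V(x)\qquad(\theta\le\theta_0). \tag{12}$$

By rescaling, $V(X_t)\exp(c\sum_{j<t}\theta_j^2)$ is a nonnegative supermartingale. It is therefore almost surely bounded, and $V\asymp\delta^\alpha$. □

Under (D), no rule with $\theta_t\le\theta_0$ can thus converge to $Z$, even if it knows $f$.

### 4.3 A Comparison-Based Step-Size

The distance $\delta(X_t)$ is not available to an algorithm. We replace it by a radius $\rho_t>0$ that follows a success rule in the style of Rechenberg [15]. Using reevaluations to enlarge the step-size when noise dominates is an idea also found in [11].

Each iteration makes two additional evaluations, with independent $N\sim\mathcal N(0,I_d)$ and fresh noise $\eta',\eta''$, and sets

$$\sigma_t=\kappa_t\rho_t,\qquad\rho_{t+1}=\Gamma\rho_t,\qquad\Gamma=\begin{cases}\Gamma_+&\text{if }f(X_t+\rho_tN)\eta''<f(X_t)\eta',\\ \Gamma_-&\text{otherwise.}\end{cases} \tag{13}$$

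Here $(\kappa_t)$ is a positive, nonincreasing, deterministic sequence. With $p_-=\mathbb P(\eta<0)$, we require

$$0<\Gamma_-<1,\qquad\Gamma_+\Gamma_->1,\qquad p_-\Gamma_+^3+(1-p_-)\Gamma_-^3<1. \tag{14}$$

For positive noise, the one-fifth rule $\Gamma_+=\Gamma_-^{-4}$ qualifies. Whenever $p_-<1/2$, as in the first-order model, one can take $\Gamma_+=e^{b(1-q)}$ and $\Gamma_-=e^{-bq}$ with $p_-<q<1/2$ and small $b>0$.

**Theorem 2.** *Assume (N), (F), (14), and either (C) or (D). There are $a,c,\kappa^*>0$ with the following property. If $X_0\notin Z$, $\rho_0>0$ and $\kappa_t\le\kappa^*$ for all large $t$, then the algorithm (2), (13) almost surely satisfies*

$$\sup_t\ \kappa_t\,\delta(X_t)^\alpha\exp\Big(c\sum_{j<t}\kappa_j^2\Big)<\infty. \tag{15}$$

*For constant $\kappa_t=\kappa\le\kappa^*$, almost surely $X_t$ converges linearly to a global minimizer under (C), and $\delta(X_t)$ grows at least geometrically under (D).*

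The choice $\kappa_t=1/\ln(t+3)$ requires no knowledge of $f$. By (15), it gives $\ln\delta(X_t)\le-ct/\ln^2t$ under (C) and $\ln\delta(X_t)\ge ct/\ln^2t$ under (D), for all large $t$.

*Proof.* First let $\kappa\le1$ be constant. As in drift analyses of the $(1+1)$-ES [1], we add to $V$ a penalty for a badly adapted radius. With $r=\rho/\delta(x)$, a constant $\theta_1\in(0,1)$ and $T=\theta_1/\kappa$, define

$$H=H_-+H_+,\qquad H_-=\delta(x)^\alpha r^{-a},\qquad H_+=\delta(x)^\alpha\min\{r^3,\ T^3(r/T)^a\}.$$

We choose $\theta_1$ first, then $a$, and finally $\kappa^*$, so $T$ may be assumed large. Rescale to $\delta(x)=1$, so that $\theta=\kappa r$. Primes denote values after one iteration. Given the state, $\Gamma$ and $X'$ are independent.

The ratio $f(x+rN)/f(x)$ tends in probability to $1$ as $r\to0$. By Lemma 1(a), it tends in probability to $\infty$ as $r\to\infty$. Both limits are uniform. Thus $\mathbb P(\Gamma=\Gamma_+)$ tends to $1/2$ and to $p_-$, respectively. By (14), for small $a$,

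$$\lim_{r\to0}\mathbb E\,\Gamma^{-a}<1,\qquad\lim_{r\to\infty}\mathbb E\,\Gamma^3<1. \tag{16}$$

*Step 1: $H_+$ for $r\le T$.* If $\delta'\ge1-\theta_1^{1/4}$, the first term of the minimum gives $H_+'\le(1-\theta_1^{1/4})^{-4}\Gamma^3r^3$. By (4), the complementary event has probability at most $C(\theta\theta_1^{-1/4})^6$. On it, the second term gives $H'_+\le\Gamma_+T^3\delta'^{\alpha-a}$, where $\alpha-a\in\{0,-2a\}$. Cauchy–Schwarz, Lemma 1(b) and $T\theta=\theta_1r$ yield

$$\mathbb EH_+'\le r^3\Big[(1-\theta_1^{1/4})^{-4}\,\mathbb E\,\Gamma^3+C\theta_1^{9/4}\Big],$$

with $C$ independent of $a$ and $\theta_1$. By (16), we can fix $\theta_1$ so that the bracket is at most $1-c$ for all large $r$. It is bounded for all $r$.

*Step 2: $H_+$ for $r>T$.* Here

$$\frac{H_+'}{H_+}=\Gamma^a\delta'^{\alpha-a}\,\Xi,\qquad\Xi=\min\Big\{1,\Big(\frac{\Gamma\theta}{\theta_1\delta'}\Big)^{3-a}\Big\}.$$

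Lemma 1(c) with $M=2\Gamma_+/\theta_1$ gives $\mathbb E\,\Xi^2\le1-c$. Lemma 1(b) and Jensen's inequality give $\mathbb E(\Gamma^{2a}\delta'^{2(\alpha-a)})\le C^a$. These constants do not depend on $a$. By Cauchy–Schwarz, $\mathbb EH_+'\le(1-c)H_+$ for small $a$. We fix such an $a$, small enough also for (16) and Proposition 2.

*Step 3: $H_-$.* Since $\alpha+a\in\{0,2a\}$, inequality (4) and Jensen's inequality give

$$\mathbb EH_-'\le r^{-a}(1+C\kappa r)^{2a}\,\mathbb E\,\Gamma^{-a}.$$

For small $r$, this is at most $(1-c)H_-$ by (16), while $\mathbb EH_+'\le Cr^3$ is negligible compared with $H_-$. For $r\ge1$, it is at most $CH_+/\min(r,T)^3$, which is negligible compared with $H_+$ when $r$ and $T$ are large.

Together, the three steps give $0<r_0<r_1$ and $c_2,C_2>0$ such that, for all small $\kappa$,

$$\mathbb EH'\le(1-c_2)H+C_2\,1_{\{r_0\le r\le r_1\}}. \tag{17}$$

*Step 4: the joint potential.* Let $\mathcal V_\kappa=V+\tau\kappa^2H$ with $\tau=c_1r_0^2/C_2$, and assume $\kappa r_1\le\theta_0$. If $\theta\le\theta_0$, the decrease $c_1\kappa^2r^2$ in (12) pays for the last term of (17). If $\theta>\theta_0$, that term is absent. In this case $\mathbb EV'\le C\theta^a$ by (4) and Lemma 1(b), whereas $\kappa^2H\ge c\,\theta^a/\kappa$. For small $\kappa$, both cases give

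$$\mathbb E\mathcal V_\kappa'\le\mathcal V_\kappa-\tfrac12c_2\tau\kappa^2H.$$

Since $H\ge1$ and $V\le C$ at $\delta(x)=1$, we have $\mathcal V_\kappa\le CH$. Therefore, at every state,

$$\mathbb E\mathcal V_\kappa'\le e^{-c\kappa^2}\mathcal V_\kappa. \tag{18}$$

At a fixed state, $\kappa\mathcal V_\kappa$ is nondecreasing in $\kappa$, because $\kappa^3T^{3-a}=\theta_1^{3-a}\kappa^a$. Condition on the state at the first time with $\kappa_t\le\kappa^*$. From then on, $\kappa_t\mathcal V_{\kappa_t}(X_t,\rho_t)\exp(c\sum_{j<t}\kappa_j^2)$ is a nonnegative supermartingale. This proves (15).

Under (C), we also have $H\ge\rho^a$. For constant $\kappa$, the radius $\rho_t$ therefore decays geometrically. The Gaussian samples almost surely grow subexponentially, so the steps also decay geometrically. Hence $X_t$ converges linearly, and its limit lies in $Z$ by (15). □

## 5 Consequences

### 5.1 Critical Noise Strengths of Both Models

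Let $\mathcal N^{i:\lambda}$ be the $i$th smallest of $\lambda$ independent standard normal variables, and put

$$c_w=-\sum_iw_i\,\mathbb E\,\mathcal N^{i:\lambda},\qquad e_w=\sum_iw_i\,\mathbb E\big((\mathcal N^{i:\lambda})^2-1\big).$$

**Corollary 1.** *Assume (F), that $Z$ has codimension $k>2$, and that $c_w>0$. For the log-normal and first-order models, (C) holds for $s$ below, and (D) holds for $s$ above, the respective values*

$$s^{\mathrm{LN}}=\frac{2\gamma c_w}{(k-2)\|w\|^2},\qquad s^{\mathrm{FO}}=\frac{2\gamma c_w}{(k-2)\|w\|^2+2\gamma e_w}.$$

*Here $s^{\mathrm{FO}}=\infty$ if its denominator is not positive. If instead $k\le2$, the log-normal model satisfies (C) for every $s>0$.*

*Proof.* Integration by parts in (3) gives

$$\tfrac12\|w\|^2\beta=\lambda\int\Pi(F(t))\,\ell'(t)\,dt=\sum_iw_i\,\mathbb E\big((\ell'/p)(\eta^{i:\lambda})\big),$$

where $\ell(t)=tp(t)$ and $\eta^{i:\lambda}$ are the order statistics of the noise. In terms of $\xi$, the ratio $\ell'/p$ equals $-\xi/s$ in the log-normal model and $1-\xi/s-\xi^2$ in the first-order model. So $\frac12\|w\|^2\beta$ equals $c_w/s$ and $c_w/s-e_w$, respectively. It remains to compare $\gamma\beta$ with $k-2$. □

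Consider the logarithmic weights used in [13], with $\mu=5$ and $\lambda=10$, normalized to sum one. Then $\|w\|^2\approx0.316$, $c_w\approx1.115$ and $e_w\approx0.695$. For $\gamma=2$ and $k=d=10$, we obtain $s^{\mathrm{LN}}\approx1.77$ and $s^{\mathrm{FO}}\approx0.84$.

This agrees with the simulations of [13] on the sphere. At $s=0.8$, convergence has almost disappeared in the first-order model but not in the log-normal model, and at $s=6.4$ both models diverge. By Theorems 1 and 2, the same two numbers are the small-step thresholds on the ten-dimensional Rastrigin function.

### 5.2 Which Solutions Attract the Algorithm

The codimension law has a local form that needs no growth condition. Call $z$ a *regular zero of codimension $k$* if $f=\|\Phi\|^2$ near $z$, where $\Phi$ is a $C^2$ map into $\mathbb R^k$ with $\Phi(z)=0$ and $D\Phi(z)$ surjective. This is the situation of a least-squares formulation of $k$ independent equations in $d$ unknowns.

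**Corollary 2.** *Assume (N) and (14). Instead of (F), let $f\ge0$ be measurable and positive almost everywhere, with a regular zero $z$ of codimension $k$. There are a ball $B$ around $z$ and $\kappa^*>0$ such that the following holds for (2), (13) with constant $\kappa\le\kappa^*$ and $f(X_0)>0$.*

*(i) If $2\beta>\max(k-2,0)$, the probability of linear convergence to a zero in $B$ tends to one as $X_0\to z$, $\rho_0\to0$ and $f(X_0)/\rho_0\to0$.*

*(ii) If $k>2$ and $2\beta<k-2$, then almost surely infinitely many evaluated points lie outside $B$.*

*Proof.* Let $z=0$ and $A=D\Phi(0)$. Take a smooth, compactly supported $\chi$ that equals one near $0$, and put

$$\hat\Phi(x)=Ax+\chi(x/R)(\Phi(x)-Ax).$$

As $R\to0$, $D\hat\Phi\to A$ uniformly. Let $P$ be the orthogonal projection onto $\ker A$. For small $R$, the map $(\hat\Phi,P)$ is a small Lipschitz perturbation of a linear isomorphism, and hence a bi-Lipschitz homeomorphism.

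The zero set $\hat Z$ of $\hat f=\|\hat\Phi\|^2$ therefore has codimension $k$, and $\hat f\asymp\operatorname{dist}(\cdot,\hat Z)^2$. The Hessian of $\hat f$ is bounded, so $\hat f$ satisfies (F) with $\gamma=2$. Moreover, $\hat f=f$ on a ball $B$ around $0$. Runs on $f$ and $\hat f$ that use the same random numbers agree until a point outside $B$ is evaluated.

For (i), all points evaluated by the run on $\hat f$ lie within distance $\Sigma=C\sum_t\rho_t(\|U_t\|+\|N_t\|)$ of $X_0$, where $U_t,N_t$ are the samples of iteration $t$. Subadditivity of $u\mapsto u^a$, the bound $H\ge\rho^a$ and (18) give

$$\mathbb E\,\Sigma^a\le C_\kappa\mathcal V_\kappa(X_0,\rho_0)\le C'_\kappa\big(f(X_0)^{a/2}+(f(X_0)/\rho_0)^a+\rho_0^a\big)\longrightarrow0.$$

So the two runs agree forever with probability tending to one, and Theorem 2 applies.

For (ii), fix $t\ge1$ and start a run on $\hat f$ from $(X_t,\rho_t)$. Almost surely $X_t\notin\hat Z$, and by Theorem 2 this run leaves $B$. The run on $f$ therefore evaluates a point outside $B$ at some time $t'\geq t$. □

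For $\beta>0$ and small $\kappa$, a regular zero thus attracts the algorithm if its codimension is below $2+2\beta$, and cannot retain it if its codimension is above $2+2\beta$. Multiplicative noise distinguishes between global minimizers even though they have the same value.

## 6 Conclusion

For functions satisfying (F) whose zero set has codimension $k>2$, the $(\mu/\mu_w,\lambda)$-ES with small relative step-sizes changes from global linear convergence to linear divergence at $\gamma\beta=k-2$. The algorithm and the noise enter this threshold only through $\beta$. The objective enters only through its growth exponent and the codimension of its minimizers. The threshold is the same for the idealized step-size and for the comparison-based rule (13).

Several questions remain. The constants $\theta_0$, $\kappa^*$ and $c$ are not explicit, and must be expected to be very small on rugged functions in high dimension. The theorems therefore locate the threshold without claiming efficient global optimization. We have not treated the critical case $\gamma\beta=k-2$, nor the case $k\le2$ with $\beta\le0$. Finally, the analysis does not cover large relative step-sizes or cumulative step-size adaptation, for which the shape of $f$ may matter again.
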